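\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scP}[2]{\langle #1, #2\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hol}{hol}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Spin}{Spin}

\declaretheorem[heading=Theorem, parent=section]{theo}
\declaretheorem[heading=Lemma, sibling=theo]{lemma}

\begin{document}

\begin{center}
{\Large Stationary quaternion determinantal fields\\[3pt] with quadratic repulsion}

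\bigskip
\begin{quote}
We classify the stationary point fields in $\R^d$, $d\ge3$, that are determinantal with a continuous Hermitian quaternion kernel and whose pair correlation vanishes at least quadratically on the diagonal. Only the law of the field is assumed to be invariant. This class contains no three-dimensional analogue of the Ginibre field: the variance of the number of points in a ball of radius $L$ is at least of order $L^2\log L$. For the rotation invariant fields of the class in $\R^3$ we find the best constant in this bound. It is attained by exactly two fields, which are mirror images of each other and which fluctuate less than any such field with a complex kernel.
\end{quote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

The infinite Ginibre field \cite{Ginibre} is the determinantal point field in the complex plane with the kernel
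\begin{equation}\label{ginibre}
K(z,w)=\frac1\pi\, e^{\,i\Im(z\ov w)}\,e^{-|z-w|^2/2}.
\end{equation}
Its law is invariant under all motions of the plane, although the kernel is invariant only up to a phase. Its points are spread very evenly. The variance of the number of points in a large disc is proportional to the perimeter, which is essentially the slowest growth that a stationary field can have \cite{Beck}.

There are stationary determinantal fields with variance of surface order in every even dimension (Abreu et al.\ \cite{APRT}, Matsui, Katori and Shirai \cite{MKS}). In $\R^3$ the standard example of a very even determinantal field is the Fermi-sphere field of Torquato, Scardicchio and Zachary \cite{TSZ}, and its variance has an additional logarithmic factor.

Kargin \cite{Kargin3D} proposed to reach three dimensions by replacing complex numbers with quaternions and the usual determinant with the Dyson--Moore determinant. He built a field from orthogonal polynomials in a pure quaternion variable, and asked about a version in $\R^4$. His field is far from homogeneous: its third correlation function vanishes on every sphere centered at the origin. This leaves a basic question open. Can some other quaternion kernel give a homogeneous field in $\R^3$ that is as even as the Ginibre field? If not, what is the best that quaternions can do? We answer both questions for the fields that repel at short distances as the Ginibre field does.

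Here is the setting. Let $\bH$ denote the real quaternions. A \emph{kernel} is a continuous function $K\colon\R^d\times\R^d\to\bH$ with $K(y,x)=\ov{K(x,y)}$, whose integral operator on $L^2(\R^d;\bH)$ satisfies $0\le K\le1$. A \emph{quaternion determinantal field} is a random point field with correlation functions
\begin{equation}\label{correlations}
R_m(x_1,\dots,x_m)=\Det\,[K(x_i,x_j)]_{i,j=1}^m ,
\end{equation}
where $K$ is a kernel and $\Det$ is the Dyson--Moore determinant. For complex $K$ this is an ordinary determinantal field. If $c$ is a continuous function with values in the group $\Sp(1)$ of unit quaternions, then $\ov{c(x)}K(x,y)c(y)$ defines the same field as $K$. We call these two kernels \emph{gauge equivalent}.

A field is \emph{stationary} if its law is invariant under translations, and \emph{isotropic} if its law is invariant under all orientation-preserving motions. Its density $\rho=K(x,x)$ is then constant, and we always assume that $\rho>0$. The field has \emph{quadratic repulsion} if
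\begin{equation}\label{quadratic}
R_2(x,y)\le C|x-y|^2 .
\end{equation}
This holds for every stationary field whose kernel is of class $C^2$.

The main difficulty is that a symmetry of the law need not be visible in the kernel. For complex kernels of the form $k(x-y)$ the variance is computed by Fourier analysis (see Soshnikov \cite{Soshnikov}), and the logarithm comes from the boundary of the spectrum (see Gioev and Klich \cite{GK}). The kernel \eqref{ginibre} escapes this argument because of its phase, and a noncommutative phase might conceivably do the same in $\R^3$. To exclude this, one has to recover the kernel from its principal minors.

Over commutative fields this recovery problem has been studied by Loewy \cite{Loewy}, Lin and Sturmfels \cite{LS} and Stevens \cite{Stevens}, among others. In particular, the principal minors of a complex matrix determine the products of its entries along cycles up to finitely many choices \cite{LS}. For quaternions this is false. Modulo gauge, a Hermitian $4\times4$ quaternion matrix with a given diagonal has $24-12=12$ parameters, and it has only $11$ other principal minors. The core of the paper is a rigidity theorem which shows that a stationary field with quadratic repulsion in dimension $d\ge3$ cannot use such deformations.

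Section \ref{secResults} states the results, and Section \ref{secPrelim} collects preliminary facts. The rigidity theorem is proved in Section \ref{secRigidity} and the classification in Section \ref{secKernel}. Section \ref{secVariance} treats the variance and the extremal fields, and Section \ref{secProblems} lists some open problems. Two calculations are placed in appendices.

\section{Overview of the results}\label{secResults}

Each theorem carries the number of the section that contains its proof. For points $y_1,\dots,y_n$ define the \emph{loop product}
\[
W(y_1,\dots,y_n)=\Re\big[K(y_1,y_2)K(y_2,y_3)\cdots K(y_n,y_1)\big].
\]
The correlation functions contain only the sum of the loop products over all cyclic orders of the points. Nevertheless, each term inherits the continuous symmetries of the field.

\begin{restatable*}{theo}{theoRigidity}\label{theoRigidity}
Let $\XX$ be a stationary quaternion determinantal field with quadratic repulsion in $\R^d$, $d\ge3$. Let $g_t$, $0\le t\le1$, be a continuous path of motions that preserve the law of $\XX$, with $g_0$ the identity. Then $W(g_ty_1,\dots,g_ty_n)$ does not depend on $t$, for all $n$ and all $y_1,\dots,y_n$.
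\end{restatable*}

This leads to a classification. We identify $\R^3$ with the pure quaternions.

\begin{restatable*}{theo}{theoClassification}\label{theoClassification}
Let $K$ be the kernel of a stationary quaternion determinantal field with quadratic repulsion in $\R^d$, $d\ge3$. Then $K$ is gauge equivalent to one of the following:
\begin{enumerate}
\item[(a)] $k(x-y)$, where $k$ is quaternion-valued;
\item[(b)] $e^{iB(x,y)}k(x-y)$, where $k$ is complex-valued and $B$ is a real antisymmetric bilinear form.
\end{enumerate}
If the field is isotropic, then {\rm(a)} holds with a function $k$ of the following kind. If $d\ge4$, or if $K$ is complex-valued, then $k$ is real and radial. If $d=3$, then $k(x)=k_0(|x|)+k_1(|x|)\,x$ with real functions $k_0$ and $k_1$.
\end{restatable*}

Thus a phase of the Ginibre type is available only to commutative kernels. Moreover, within this class, quaternions give no new isotropic field in $\R^4$ or in any higher dimension.

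Let $N(L)$ denote the number of points in a ball of radius $L$.

\begin{restatable*}{theo}{theoNoGinibre}\label{theoNoGinibre}
Let $\XX$ be a stationary quaternion determinantal field with quadratic repulsion in $\R^d$, $d\ge3$. Suppose that $d$ is odd, or that $\XX$ is isotropic, or that its kernel is not gauge equivalent to a complex one. Then
\[
\liminf_{L\to\infty}\frac{\Var N(L)}{L^{d-1}\log L}>0 .
\]
\end{restatable*}

In particular, no field of this class in $\R^3$ has variance of surface order. The examples of \cite{APRT,MKS} show that the conclusion can fail in every even dimension $d\ge4$ when none of the three alternatives holds.

In dimension three quaternions do give something new. Put $\kappa=(12\pi^2\rho)^{1/3}$,
\[
f_0(s)=3\,\frac{\sin s-s\cos s}{s^3},\qquad
f_1(s)=3\,\frac{2-2\cos s-s\sin s}{s^4},
\]
and
\begin{equation}\label{helical}
k_\pm(x)=\rho\,\big[f_0(\kappa|x|)\pm f_1(\kappa|x|)\,\kappa x\big].
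\end{equation}
We will see that $k_\pm(x-y)$ are the kernels of two isotropic fields $\XX_\pm$ with density $\rho$ and quadratic repulsion. We call them the \emph{helical fields}. As operators, these kernels are familiar in physics: they project on the spinor waves of one helicity with momentum at most $\kappa$.

\begin{restatable*}{theo}{theoOptimal}\label{theoOptimal}
Let $\XX$ be an isotropic quaternion determinantal field in $\R^3$ with density $\rho$ and quadratic repulsion. Then
\[
\liminf_{L\to\infty}\frac{\Var N(L)}{L^2\log L}\ \ge\ \Big(\frac{3\rho}{2\pi}\Big)^{2/3}.
\]
Equality holds if and only if $\XX$ has the law of $\XX_+$ or $\XX_-$, and then the limit exists. If the kernel of $\XX$ is complex-valued, then the lower limit is at least $2^{1/3}(3\rho/2\pi)^{2/3}$.
\end{restatable*}

The last constant is that of the Fermi-sphere field. So the helical fields are more even than it is, and they have no complex kernel in our sense.

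Finally, the helical fields come from a polynomial ensemble like that of \cite{Kargin3D}, with the powers of the variable replaced by Fueter's regular polynomials. A function $f$ of $x=x_0+x_1\mathbf i+x_2\mathbf j+x_3\mathbf k$ is \emph{regular} if $\partial_0f+\mathbf i\,\partial_1f+\mathbf j\,\partial_2f+\mathbf k\,\partial_3f=0$.

\begin{restatable*}{theo}{theoHelical}\label{theoHelical}
{\rm(i)} Consider the determinantal field on the unit sphere $\bS^3\subset\bH$ whose kernel is the orthogonal projection on the regular polynomials of degree less than $n$. In the coordinates $x=\exp(\xi/n)$, $\xi\in\R^3$, it converges in law, as $n\to\infty$, to $\XX_+$ with $\kappa=1$.

{\rm(ii)} The field $\XX_-$ is the image of $\XX_+$ under $x\mapsto-x$. The two fields have the same correlation functions of order at most three and different correlation functions of order four.
\end{restatable*}

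Part (i) is the analogue of the convergence of the circular unitary ensemble to the sine field. Part (ii) says that the extremal fields of Theorem \ref{theoOptimal} are not mirror symmetric.

\section{Quaternion determinantal fields}\label{secPrelim}

\subsection{Determinants and existence}
For a Hermitian quaternion matrix $A$,
\begin{equation}\label{moore}
\Det A=\sum_{\pi}\operatorname{sgn}\pi\prod_{(i_1\dots i_l)}\Re\big(A_{i_1i_2}A_{i_2i_3}\cdots A_{i_li_1}\big),
\end{equation}
where the product is over the cycles of the permutation $\pi$. We use the following standard properties; see \cite{Dyson,Aslaksen}. The coefficients of $\Det(A+\operatorname{diag}(z_i))$, as a polynomial in real variables $z_i$, are the principal minors of $A$. For a square matrix $C$ we have $\Det(C^*AC)=\Det(C^*C)\Det A$. In particular, $\Det$ is invariant under real orthogonal changes of basis, and a Gram determinant is multiplied by $|c|^2$ when one of the vectors is multiplied by $c\in\bH$. For invertible $T$ we have the Schur formula
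\begin{equation}\label{schur}
\Det\begin{pmatrix}T&u\\u^*&A\end{pmatrix}=\Det T\cdot\Det(A-u^*T^{-1}u).
\end{equation}

Every kernel defines a field. Indeed, by \cite[Theorem 1.3]{KarginPf} this is so for a kernel $\sum\lambda_ju_j(x)\ov{u_j(y)}$ with orthonormal $u_j$ and summable $\lambda_j\in[0,1]$, which covers the restriction of $K$ to any ball. The bound $R_m\le\prod K(x_i,x_i)$ shows that \eqref{correlations} determines the law, so these restrictions are consistent.

\subsection{The kernel as a Gram matrix}
From now on the field is stationary. Since $K$ is positive semidefinite,
\[
K(x,y)=\rho\,\scP{v_x}{v_y},
\]
where $v_x$ is a continuous family of unit vectors with dense span in a right quaternion Hilbert space $\HH$. Our convention is $\scP{va}{wb}=\ov a\scP vw b$. Let $P_x$ be the projection $h\mapsto v_x\scP{v_x}{h}$. By stationarity,
\[
|\scP{v_x}{v_y}|^2=1-\rho^{-2}R_2(x,y)=:F(x-y).
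\]

\begin{lemma}\label{lemmaBasic}
{\rm(i)} We have $\rho\int F\le1$, and $F(x)\to0$ as $|x|\to\infty$. If $\rho\int F=1$, then
\begin{equation}\label{reproducing}
K(x,y)=\int K(x,z)K(z,y)\,dz .
\end{equation}

{\rm(ii)} The operators $P_y$, $y\in\R^d$, are linearly independent over $\R$. Hence a finite-dimensional subspace of $\HH$ contains $v_y$ for only finitely many $y$.

{\rm(iii)} Under \eqref{quadratic}, the map $x\mapsto P_x$ is $C^1$ in the Hilbert--Schmidt norm. The tangent vectors $b_x(\xi)=(\partial_\xi P_x)v_x$ are orthogonal to $v_x$, and the real-linear map $\xi\mapsto b_x(\xi)$ is injective.
\end{lemma}

\begin{proof}
The inequality $K\le1$ says that $f\mapsto\sqrt\rho\int v_yf(y)\,dy$ is a contraction. Passing to the adjoint, we get $\rho\int P_y\,dy\le1$. Evaluation at $v_x$ gives $\rho\int F\le1$. In the case of equality the operator $\rho\int P_y\,dy$ fixes every $v_x$, which is \eqref{reproducing}.

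For the real Hilbert--Schmidt scalar product, $\scP{P_x}{P_y}_{HS}=F(x-y)$. Thus $F$ is continuous, integrable and positive definite, so $F(x)=\int e^{ip\cdot x}\nu(p)\,dp$ with a probability density $\nu$. This proves that $F$ tends to zero. Also, for real $c_j$,
\begin{equation}\label{isometry}
\Big\|\sum c_jP_{y_j}\Big\|_{HS}^2=\int\Big|\sum c_je^{ip\cdot y_j}\Big|^2\nu(p)\,dp .
\end{equation}
A nonzero trigonometric polynomial vanishes only on a null set, and (ii) follows.

By \eqref{quadratic} and Fatou's lemma, $\int|p|^2\nu(p)\,dp<\infty$. So $x\mapsto e^{ip\cdot x}$ is a $C^1$ map into $L^2(\nu)$ with injective derivative, and by \eqref{isometry} so is $x\mapsto P_x$. Differentiating $P_x^2=P_x$, we find that $b=b_x(\xi)$ is orthogonal to $v_x$ and that $\partial_\xi P_x=bv_x^*+v_xb^*$. This gives (iii).
\end{proof}

For the Ginibre kernel all tangent vectors at a point are complex multiples of one of them, by the Cauchy--Riemann equations. In higher dimensions the quaternion version of this is impossible.

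\begin{lemma}\label{lemmaTangent}
Let $d\ge3$ and assume \eqref{quadratic}. For a dense set of points $x$ there are $\xi_1,\xi_2\in\R^d$ such that $b_x(\xi_1)$ and $b_x(\xi_2)$ are linearly independent over $\bH$.
\end{lemma}

The proof is given in Appendix \ref{appTangent}.

\section{Rigidity of loop products}\label{secRigidity}

\theoRigidity

The idea of the proof is as follows. We condition the field to have a point at $x$. The tangent vectors at $x$ then behave like additional points, and they depend \emph{linearly} on the direction. This produces five quaternions whose Gram matrix is known up to one real parameter. Five vectors in $\R^4$ are linearly dependent, which leaves finitely many values for the parameter. The rest of the proof spreads this information over the whole kernel.

\subsection{Conditioning and weights}
Fix $x,\xi_1,\xi_2$ as in Lemma \ref{lemmaTangent}, and let $X=\R^d\setminus\{x\}$. Define
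\[
a_y=(1-P_{g_tx})\,v_{g_ty}\quad(y\in X),\qquad b_\xi=b_{g_tx}(g_t'\xi)\quad(\xi\in\R^d),
\]
where $g_t'$ is the linear part of $g_t$. Write $b_1,b_2$ for $b_{\xi_1},b_{\xi_2}$. All these vectors depend continuously on $t$. In this section \emph{constant} means independent of $t$. By Lemma \ref{lemmaBasic}, $a_y\neq0$ and
\begin{equation}\label{limitB}
b_\xi=\lim_{\eps\to0}\eps^{-1}a_{x+\eps\xi}\,\scP{v_{g_t(x+\eps\xi)}}{v_{g_tx}} .
\end{equation}
In particular, $b_\xi$ lies in the closed span of the vectors $a_y$.

A \emph{weight} is a finitely supported function $V\colon X\to[0,\infty)$, the same for all $t$. It defines an equivalent scalar product
\[
\scP{h}{h'}_V=\Big\langle h,\Big(1+\sum_wV(w)\,a_wa_w^*\Big)^{-1}h'\Big\rangle .
\]
If a mass $s>0$ is added to $V$ at the point $w$, then $\scP h{h'}_V$ changes to
\begin{equation}\label{addMass}
\scP{h}{h'}_V-s'\scP{h}{a_w}_V\scP{a_w}{h'}_V,\qquad s'=\big(s^{-1}+\scP{a_w}{a_w}_V\big)^{-1}.
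\end{equation}

\begin{lemma}\label{lemmaMinors}
For every weight $V$ and every finite list of vectors of the form $a_y$ or $b_\xi$, the determinant of the Gram matrix with respect to $\scP\cdot\cdot_V$ is constant.
\end{lemma}

\begin{proof}
Let $V=0$. By \eqref{schur}, the Gram determinant of $a_{y_1},\dots,a_{y_m}$ equals $\rho^{-m-1}R_{m+1}(g_tx,g_ty_1,\dots,g_ty_m)$, which is constant. The scalar factor in \eqref{limitB} has constant modulus, so the vectors $b_\xi$ can be included by passing to the limit.

Now add the masses one at a time. By \eqref{addMass}, the new Gram matrix of a list is a Schur complement. To obtain it, append $a_w$ to the list, add $s^{-1}$ to the corresponding diagonal entry of the old Gram matrix, and eliminate this entry. By \eqref{schur}, the new determinant is a ratio of two constants.
\end{proof}

\subsection{Five vectors in a four-dimensional space}
Suppressing $V$ and $t$ in the notation, put
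\[
A(y,z)=\scP{a_y}{a_z}_V,\qquad u_{jy}=\scP{b_j}{a_y}_V\quad(j=1,2).
\]
By Lemma \ref{lemmaMinors}, $|u_{jy}|$ is constant. We regard $\bH$ as the Euclidean space $\R^4$ with the scalar product $\Re(\ov qq')$.

\begin{lemma}\label{lemmaFive}
For all $V$ and all $y,z\in X$, the Euclidean Gram matrix of the quaternions
\[
m_0=A(y,z),\quad m_1=\ov{u_{1y}}u_{1z},\quad m_2=\ov{u_{2y}}u_{2z},\quad m_3=\ov{u_{1y}}u_{2z}+\ov{u_{2y}}u_{1z}
\]
is constant.
\end{lemma}

\begin{proof}
Let $M$ be the Gram matrix of $b_1,b_2$ with respect to $\scP\cdot\cdot_V$. Its real part is constant, because $\scP{b_\xi}{b_\xi}_V$ is constant for every $\xi$. Let $\omega=\Im M_{12}$. Then $|\omega|$ is constant, since $\Det M$ is. Given real $p,q,r$, we can therefore choose a constant real symmetric matrix $Z$ so that
\[
T:=M+Z=\begin{pmatrix}p&r+\omega\\ r-\omega&q\end{pmatrix}.
\]

Take the Gram matrix of $b_1,b_2$ followed by any of the vectors $a_y$, $a_z$, and add $Z$ to its upper left block. The determinant of the result is constant. Indeed, a real rotation makes $Z$ diagonal and replaces $b_1,b_2$ by two other vectors of the form $b_\xi$. After that we expand in principal minors and use Lemma \ref{lemmaMinors}.

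Suppose that $\Det T=pq-r^2-|\omega|^2\ne0$, and let $\Sigma$ be the $2\times2$ Schur complement of $T$ in the matrix built from $b_1,b_2,a_y,a_z$. By \eqref{schur}, the diagonal entries and the determinant of $\Sigma$ are constant. Hence $|\Sigma_{12}|$ is constant. Inverting $T$, we find
\[
(\Det T)\,\Sigma_{12}=(pq-r^2)\,m_0-q\,m_1-p\,m_2+r\,m_3+m_4,
\]
where $m_4=\ov{u_{1y}}\,\omega\,u_{2z}-\ov{u_{2y}}\,\omega\,u_{1z}-|\omega|^2m_0$.

Consider the quadratic form
\[
G_t(\zeta)=|\zeta_0m_0-\zeta_1m_1-\zeta_2m_2+\zeta_3m_3+\zeta_4m_4|^2
\]
on $\R^5$. We have shown that $G_t-G_0$ vanishes at $(pq-r^2,q,p,r,1)$ for a dense set of $(p,q,r)$, and so for all of them. Therefore
\[
G_t=G_0+\lambda(t)\,Q,\qquad Q(\zeta)=\zeta_0\zeta_4-\zeta_1\zeta_2+\zeta_3^2,
\]
where $\lambda$ is continuous and $\lambda(0)=0$. The rank of $G_t$ is at most $4$, so $\lambda(t)$ is a root of $\det(G_0+\lambda Q)$. This polynomial has degree five, because $Q$ is nondegenerate. Hence $\lambda$ takes finitely many values, and $\lambda\equiv0$.
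\end{proof}

When $u_{1y}$ and $u_{1z}$ are not zero, define
\[
\beta_y=u_{2y}u_{1y}^{-1},\qquad \hat A(y,z)=\ov{u_{1y}}^{\,-1}A(y,z)\,u_{1z}^{-1}.
\]
The map $q\mapsto\ov{u_{1y}}^{\,-1}q\,u_{1z}^{-1}$ is a similarity of $\R^4$ with a constant ratio. So Lemma \ref{lemmaFive} shows that
\begin{equation}\label{fourVectors}
\hat A(y,z),\quad 1,\quad \ov{\beta_y}\beta_z,\quad \ov{\beta_y}+\beta_z\quad\text{have a constant Gram matrix.}
\end{equation}
This includes the case $y=z$. In particular, $\Re\beta_y$ and $\Re(\ov{\beta_y}\beta_z)$ are constant. Hence so are the scalar products of the vectors $\Im\beta_y\in\R^3$, and the moduli of $\beta_y-\beta_z$ and of the commutator $[\beta_y,\beta_z]$.

We also need the effect of adding a small mass at a point $w$ with $u_{1w}\ne0$. Put $\eps=s'|u_{1w}|^2$. By \eqref{addMass}, $u_{1y}$ and $u_{2y}$ change to $(1-\eps\hat A(w,y))u_{1y}$ and $(\beta_y-\eps\beta_w\hat A(w,y))u_{1y}$. So $\beta_y$ changes to
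\begin{equation}\label{betaChange}
\beta_y'=\beta_w+(\beta_y-\beta_w)\big(1-\eps\hat A(w,y)\big)^{-1},
\end{equation}
and $\beta_w$ does not change.

\subsection{Separation of points}
In this subsection $t=0$. We will repeatedly use the following remark.

\begin{itemize}
\item[(G)] Take finitely many polynomials in the real coordinates of the quantities $A(y,z)$ and $u_{jy}$. Suppose that each of them is nonzero for some weight. Then every weight is a limit of weights, supported in one finite set, for which all of them are nonzero.
\end{itemize}
Indeed, for a large enough finite set $E\subset X$ these polynomials are nonzero real-analytic functions of $V\in[0,\infty)^E$. Conditions such as $\beta_y\ne\beta_z$ are of this kind, since $|u_{1y}|^2\beta_y=u_{2y}\ov{u_{1y}}$.

Call $y$ and $z$ \emph{separated} if there is a weight for which $\beta_y$ and $\beta_z$ are defined and different.

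\begin{lemma}\label{lemmaSeparation}
For each $y\in X$, all but finitely many $z\in X$ are separated from $y$.
\end{lemma}

\begin{proof}
We first show that $\beta_z$ is defined for some weight, for every $z\in X$. Let $Y_0$ be the set of $z\in X$ such that $u_{1z}=0$ for all weights. It is closed in $X$. It is not all of $X$, because $b_1$ is a nonzero vector in the closed span of the $a_z$. Let $z\in Y_0$ and $w\in X\setminus Y_0$. By \eqref{addMass}, $u_{1w}A(w,z)=0$ for every weight. By (G), it follows that $\scP{a_w}{a_z}=0$. At a boundary point $z$ of $Y_0$ in $X$ this would give $a_z=0$. So $Y_0$ has no boundary, and it is empty because $X$ is connected.

Now let $Y$ be the set of points of $X$ that are not separated from $y$. It is closed in $X$. Let $z,z'\in Y$ and $w\in X\setminus Y$. Consider a weight for which $\beta_y,\beta_z,\beta_{z'},\beta_w$ are defined and $\beta_w\ne\beta_y$. The equalities $\beta_z=\beta_y=\beta_{z'}$ hold both before and after a small mass is added at $w$. So \eqref{betaChange} gives $\hat A(w,z)=\hat A(w,z')$, that is,
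\begin{equation}\label{cut}
\scP{a_w}{h}_V=0,\qquad\text{where } h=a_zu_{1z}^{-1}-a_{z'}u_{1z'}^{-1}.
\end{equation}
By (G), there are weights with $u_{1z}u_{1z'}\ne0$, and \eqref{cut} holds for each of them and for all $w\in X\setminus Y$.

If $z$ and $z'$ lie on the boundary of $Y$ in $X$, we can let $w$ tend to $z$ and to $z'$, and we get $\scP hh_V=0$. So the vectors $a_z$ at the boundary points are all proportional, and the corresponding vectors $v_z$ lie in a two-dimensional subspace. By Lemma \ref{lemmaBasic}(ii), the boundary is finite. The complement of a finite set in $\R^d$ is connected. Therefore $Y$ is finite or $Y=X$.

Suppose that $Y=X$, and fix a weight with $u_{1y}\ne0$. By (G), $u_{2z}=\beta_yu_{1z}$ for every $z\in X$. Then $b_2-b_1\ov{\beta_y}$ is orthogonal to all $a_z$ with respect to $\scP\cdot\cdot_V$, so it is zero. This contradicts the choice of $\xi_1$ and $\xi_2$.
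\end{proof}

\subsection{Proof of Theorem \ref{theoRigidity}}
We may assume that $n\ge2$. Put $y_{n+1}=y_1$, and suppose first that the points lie in $X$ and that $y_i$ is separated from $y_{i+1}$ for every $i$.

Call a weight \emph{good} if it has two properties. First, all $\beta_{y_i}$ are defined and $\beta_{y_i}\ne\beta_{y_{i+1}}$. Second, each of the quantities $\Im\beta_{y_i}$ and $[\beta_{y_i},\beta_{y_{i+1}}]$ is nonzero, unless it vanishes for all weights for which it is defined. By \eqref{fourVectors}, these properties do not depend on $t$. By (G), the zero weight is a limit of good weights.

Fix a good weight. The vectors $\Im\beta_{y_i}$ move continuously in $\R^3$ with a constant Gram matrix, so they are carried by a continuous path of rotations. Rotations of $\R^3$ are automorphisms of $\bH$. Apply the inverse automorphisms to all the quaternions $\beta_{y_i}$ and $\hat A(y_i,y_{i+1})$. This preserves \eqref{fourVectors}, algebraic relations and real parts of products, and it makes all $\beta_{y_i}$ constant. We claim that $\hat A(y,z)$ is now constant for each consecutive pair $y,z$. By continuity, it is enough to show that it takes at most two values.

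\emph{Case 1: $\beta_y$ and $\beta_z$ do not commute.} Then $p=\Im\beta_y$ and $q=\Im\beta_z$ are linearly independent. The imaginary part of $\ov{\beta_y}+\beta_z$ is $q-p$. The imaginary part of $\ov{\beta_y}\beta_z$ is $-p\times q$ plus a combination of $p$ and $q$. So the last three vectors in \eqref{fourVectors} are constant and linearly independent. At most two vectors in $\R^4$ have a given length and given scalar products with them.

\emph{Case 2: $\beta_y$ and $\beta_z$ commute.} Since the weight is good, they commute for all weights. They generate a constant subfield of $\bH$, isomorphic to $\R$ or $\C$. We show that $\hat A(y,z)$ lies in this subfield for each $t$. This is enough, because its real part and its modulus are constant.

Suppose that $\beta_z$ is not real, and add a small mass at $z$. Both $\beta_y$ and $\beta_y'$ commute with $\beta_z$, so they lie in the field $\R[\beta_z]$. Since $\beta_y\ne\beta_z$, formula \eqref{betaChange} shows that $\hat A(z,y)\in\R[\beta_z]$, and so does its conjugate $\hat A(y,z)$. The case of non-real $\beta_y$ is symmetric. If both are real, then they are real for all weights, and \eqref{betaChange} shows that $\hat A(z,y)$ is real. The claim is proved.

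It follows that
\[
\Re\prod_{i=1}^nA(y_i,y_{i+1})=\prod_{i=1}^n|u_{1y_i}|^2\cdot\Re\prod_{i=1}^n\hat A(y_i,y_{i+1})
\]
is constant. Letting the weight tend to zero, we see that $\Re\prod\scP{a_{y_i}}{a_{y_{i+1}}}$ is constant. By Lemma \ref{lemmaSeparation}, the $n$-tuples that we have considered are dense, so this holds for all $y_1,\dots,y_n\in X$.

Finally,
\[
\big|\scP{a_y}{a_z}-\scP{v_{g_ty}}{v_{g_tz}}\big|^2=F(y-x)F(z-x).
\]
Let $x$ tend to infinity in the dense set of Lemma \ref{lemmaTangent}. The right-hand side tends to zero, and the theorem follows. \qed

\section{Form of the kernel}\label{secKernel}

Once the loop products are known to be invariant, we can follow the classical route of Wigner and Bargmann \cite{Bargmann} from symmetries of rays to unitary representations.

\theoClassification

\begin{proof}[Proof of Theorem \ref{theoClassification}]
Let $G$ be the group of translations or, in the isotropic case, the group of orientation-preserving motions. It is connected, so by Theorem \ref{theoRigidity} it preserves all loop products.

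For a chain of points $\gamma=(y_0,\dots,y_n)$ put
\[
\hol(\gamma)=\scP{v_{y_0}}{v_{y_1}}\cdots\scP{v_{y_{n-1}}}{v_{y_n}}.
\]
Since $F>0$ near the origin, each $y$ is joined to $0$ by a chain $\gamma_y=(0,\dots,y)$ with $\hol(\gamma_y)\ne0$. Let $\bF$ be the real span of $\hol(\gamma)$ over the chains that begin and end at $0$. This is a subalgebra of $\bH$. After a constant change of gauge, $\bF$ is $\R$, $\C$ or $\bH$. If $K$ is complex-valued, then $\bF\ne\bH$.

\emph{Step 1: for each $g\in G$ there is a unitary operator $U$ on $\HH$ with $UP_yU^*=P_{gy}$ for all $y$.} For two chains that begin and end at $0$, the Euclidean scalar product of their values of $\hol$ is a loop product divided by a power of $\rho$. Hence $\hol(\gamma)\mapsto\hol(g\gamma)$ extends to a linear isometry of $\bF$ into $\bH$. It is multiplicative, so it has the form $q\mapsto\ov cqc$ with $c\in\Sp(1)$. Define $c_y\in\Sp(1)$ by $\hol(g\gamma_y)=\ov c\hol(\gamma_y)c_y$. Consider the closed chain that follows $\gamma_y$, jumps to $z$ and returns along $\gamma_z$. It gives
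\[
c_y\scP{v_{gy}}{v_{gz}}\ov{c_z}=\scP{v_y}{v_z}.
\]
So $Uv_y=v_{gy}\ov{c_y}$ defines the required operator.

\emph{Step 2: the pairs $(g,U)$ form a Lie group $\hat G$.} We use the strong operator topology. For such a pair, $Uv_0=v_{g0}c$ with $c\in\Sp(1)$, and
\[
UP_{y_n}\cdots P_{y_1}v_0=P_{gy_n}\cdots P_{gy_1}v_{g0}\,c .
\]
The vectors $P_{y_n}\cdots P_{y_1}v_0$ include a nonzero multiple of every $v_y$. Hence $(g,U)\mapsto(g,c)$ is a homeomorphism of $\hat G$ onto the closed subset of $G\times\Sp(1)$ on which this formula preserves scalar products. In particular, $\hat G$ is locally compact.

The kernel $\mathcal Z$ of the projection $\hat G\to G$ is identified in this way with the group of unit quaternions that commute with $\bF$. Thus $\mathcal Z$ is $\{\pm1\}$, $\mathrm U(1)$ or $\Sp(1)$, according as $\bF$ is $\bH$, $\C$ or $\R$. A locally compact extension of a Lie group by a Lie group is a Lie group \cite{Iwasawa}.

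\emph{Step 3: lifting.} We look for a homomorphic section of the Lie algebra map $\hat{\mathfrak g}\to\mathfrak g$ that commutes with $\mathcal Z$. If $\mathcal Z=\{\pm1\}$, this map is an isomorphism. If $\mathcal Z=\Sp(1)$, its kernel is a semisimple ideal, and the centralizer of that ideal is a complement. If $\mathcal Z=\mathrm U(1)$, the extension is central, because a connected group acts trivially on a circle by automorphisms. For the motion group in dimension $d\ge3$ every central extension of the Lie algebra splits, since $\mathfrak{so}(d)$ is semisimple and preserves no nonzero antisymmetric form on $\R^d$ \cite{Bargmann}. So a section exists, except possibly when $G=\R^d$ and $\bF=\C$.

A section integrates to a continuous unitary representation $g\mapsto U_g$ of the universal cover of $G$, which commutes with $\mathcal Z$. Let $U_x$ correspond to the translation by $x$. Replacing $v_x$ by $U_xv_0$ is a change of gauge, and it turns the kernel into $k(x-y)$ with $k(x)=\rho\scP{U_xv_0}{v_0}$. This is (a).

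In the exceptional case choose any linear section $\ell$ and put $U_x=\exp\ell(x)$. All commutators in $\hat{\mathfrak g}$ are central, so
\[
U_y^{-1}U_x\,v_0=U_{x-y}\,v_0\,e^{-iB(x,y)}
\]
for a real antisymmetric bilinear form $B$. The same change of gauge gives the kernel $e^{iB(x,y)}k(x-y)$. As $U_x$ commutes with $\mathcal Z$, the values of $k$ commute with $\mathrm U(1)$, so they are complex. This is (b).

\emph{Step 4: rotations.} Let the field be isotropic. For $s\in\Spin(d)$ we have $U_sv_0=v_0\chi(s)$, where $\chi\colon\Spin(d)\to\Sp(1)$ is a continuous homomorphism. Its values commute with $\mathcal Z$, so they lie in $\bF$. From $U_sU_x=U_{s\cdot x}U_s$ we get
\[
k(s\cdot x)=\chi(s)\,k(x)\,\ov{\chi(s)} .
\]
If $\chi$ is trivial, then $k$ is radial, and it is real because $k(-x)=\ov{k(x)}$. This is necessarily the case if $\bF\ne\bH$ or $d\ge5$.

Let $d=4$ and let $\chi$ be nontrivial. Up to conjugation, $\chi$ is the projection of $\Spin(4)=\Sp(1)\times\Sp(1)$ on one factor. The stabilizer of any $x\ne0$ is conjugate to the diagonal, so $\chi$ maps it onto $\Sp(1)$. Hence $k$ is again real and radial.

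Let $d=3$ and let $\chi$ be nontrivial. Then $\chi$ is an inner automorphism of $\Spin(3)=\Sp(1)$, and after a constant change of gauge $k(sx\ov s)=sk(x)\ov s$. The vector $\Im k(x)$ is fixed by the rotations about $x$, so it is parallel to $x$. Thus $k(x)=k_0(|x|)+k_1(|x|)x$.
\end{proof}

\section{Number variance}\label{secVariance}

\subsection{Structure function and symbol}
Define
\[
S(\theta)=\rho-\rho^2\int F(x)e^{-i\theta\cdot x}dx,\qquad
\Gamma=\liminf_{t\downarrow0}\frac1t\int_{\bS^{d-1}}S(t\omega)\,d\omega .
\]
By Lemma \ref{lemmaBasic} and its proof, $0\le S(0)\le S(\theta)\le\rho$. Plancherel's theorem gives the standard formula (see, for example, \cite{MKS})
\begin{equation}\label{variance}
\Var N(L)=L^d\int_{\R^d}\frac{J_{d/2}(L|\theta|)^2}{|\theta|^d}\,S(\theta)\,d\theta .
\end{equation}
The Bessel function satisfies $J_{d/2}(u)^2\le C/u$ and $\int_0^LJ_{d/2}(u)^2du=\pi^{-1}\log L+O(1)$. Therefore
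\begin{equation}\label{slope}
\liminf_{L\to\infty}\frac{\Var N(L)}{L^{d-1}\log L}\ge\frac\Gamma\pi .
\end{equation}
If $S(0)>0$, then $\Gamma=\infty$. So in proving lower bounds we may assume that $S(0)=0$, and then \eqref{reproducing} holds.

For an integrable function $f$, pairing with test functions shows that
\begin{equation}\label{variation}
\liminf_{t\downarrow0}t^{-1}\|f(\cdot+t\omega)-f\|_{1}\ge\|\partial_\omega f\|_{TV},
\end{equation}
where the total variation of the distribution $\partial_\omega f$ may be infinite. It is positive if $f\ne0$ and $\omega\ne0$.

Represent quaternions by complex $2\times2$ matrices, so that a pure quaternion $x$ becomes $-i\,x\cdot\sigma$, where $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices. Then $|q|^2=\frac12\tr qq^*$. The \emph{symbol} of a kernel $k(x-y)$ is the Fourier transform $\Pi(p)=\int k(x)e^{-ip\cdot x}dx$ of the square integrable matrix function $k$. It is a Hermitian matrix with $0\le\Pi(p)\le1$.

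If $S(0)=0$, then by \eqref{reproducing} the matrix $\Pi(p)$ is a projection for almost every $p$. Let $r(p)\in\{0,1,2\}$ be its rank. Since $\rho^2F=\frac12\tr kk^*$, Plancherel's theorem gives $\int r=2(2\pi)^d\rho$ and
\begin{equation}\label{structure}
S(\theta)=\frac1{4(2\pi)^d}\int\tr\big(\Pi(p+\theta)-\Pi(p)\big)^2dp\ \ge\ \frac{\|r(\cdot+\theta)-r\|_1}{4(2\pi)^d}.
\end{equation}
Here we used the fact that the trace of a product of two projections is at most the smaller of their ranks.

\subsection{The logarithmic lower bound}

\theoNoGinibre

\begin{proof}[Proof of Theorem \ref{theoNoGinibre}]
Assume that $S(0)=0$. By \eqref{slope}, we have to show that $\Gamma>0$. In case (a) of Theorem \ref{theoClassification} this follows from \eqref{structure}, \eqref{variation} and Fatou's lemma.

Otherwise we are in case (b), and $d$ is odd. Then the null space $E''$ of $B$ has dimension $e\ge1$. Write $x=x'+x''$, where $x''\in E''$ and $x'$ lies in the orthogonal complement $E'$. If $E'=0$ we are back in case (a), so let $E'\ne0$. Let $k_p\in L^2(E')$, $p\in E''$, be the Fourier transform of $k$ in the variable $x''$, and let $m(p)=\|k_p\|_2$. Equation \eqref{reproducing} with $y=0$ becomes
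\[
k_p(x')=\int_{E'}e^{iB(x',z')}k_p(x'-z')\,k_p(z')\,dz'
\]
for almost all $p$ and $x'$. The right-hand side is a twisted convolution for a nondegenerate form. Such a convolution is a bounded bilinear map from $L^2\times L^2$ to $L^2$ \cite[Chapter 1]{Folland}. Hence $m(p)\le C\,m(p)^2$, that is, $m\ge1/C$ almost everywhere on the set $\Omega=\{m>0\}$. Since $\int m^2=(2\pi)^e\rho$, this set has positive finite measure.

By Plancherel's theorem in $x''$ and the Cauchy--Schwarz inequality in $x'$,
\[
\Big|\int|k(x)|^2e^{-i\theta\cdot x}dx\Big|\le(2\pi)^{-e}\int m(p+\theta'')\,m(p)\,dp .
\]
Therefore
\[
S(\theta)\ge\frac1{2(2\pi)^e}\int\big(m(p+\theta'')-m(p)\big)^2dp\ \ge\ \frac{\|1_\Omega(\cdot+\theta'')-1_\Omega\|_1}{2(2\pi)^eC^2}.
\]
Almost every unit vector $\omega$ has $\omega''\ne0$. So \eqref{variation} and Fatou's lemma give $\Gamma>0$.
\end{proof}

\subsection{The best constant in three dimensions}
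Let $d=3$, and write $\hat p=p/|p|$. The Fourier transform preserves radial functions and radial vector fields. So the kernel $k_0(|x|)+k_1(|x|)x$ has the symbol
\begin{equation}\label{symbol}
\Pi(p)=n_+(p)\,\frac{1-\hat p\cdot\sigma}2+n_-(p)\,\frac{1+\hat p\cdot\sigma}2,
\end{equation}
where $n_\pm$ are radial functions with values in $[0,1]$. Conversely, any two such functions with $0<\int(1+|p|^2)(n_++n_-)<\infty$ give a $C^2$ kernel of this form. Rotations act on it by constant changes of gauge, so it defines an isotropic field with quadratic repulsion.

Let $D$ be the ball $|p|<\kappa$. Its volume is $2(2\pi)^3\rho$. The averages of $e^{ip\cdot x}$ and $\hat p\,e^{ip\cdot x}$ over the directions of $p$ are $s^{-1}\sin s$ and $i\hat x\,s^{-2}(\sin s-s\cos s)$, where $s=|p||x|$. Integrating over $|p|<\kappa$, we find that the function $k_\pm$ in \eqref{helical} corresponds to $n_\pm=1_D$, $n_\mp=0$. This proves that the helical fields exist.

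\theoOptimal

\begin{proof}[Proof of Theorem \ref{theoOptimal}]
Note that $(3\rho/2\pi)^{2/3}=\kappa^2/4\pi^2$. By Theorem \ref{theoClassification}, we may assume that the symbol is \eqref{symbol}. We may also assume that $S(0)=0$, so that $n_\pm$ take the values $0$ and $1$, and $r=n_++n_-$.

\emph{Lower bound.} The function $r$ is radial, and the average of $|\omega_1|$ over $\bS^2$ is $1/2$. Hence $\|\partial_\omega r\|_{TV}=\frac12\|\nabla r\|_{TV}$ for every unit vector $\omega$. By \eqref{structure} and \eqref{variation},
\[
\Gamma\ge\frac{\|\nabla r\|_{TV}}{16\pi^2}.
\]
Let $E_j=\{r\ge j\}$, so that $|E_1|+|E_2|=|D|$. The coarea formula and the isoperimetric inequality \cite{Maggi} give
\begin{equation}\label{isoperimetric}
\|\nabla r\|_{TV}\ge(36\pi)^{1/3}\big(|E_1|^{2/3}+|E_2|^{2/3}\big)\ge(36\pi)^{1/3}|D|^{2/3}=4\pi\kappa^2 .
\end{equation}
So $\Gamma\ge\kappa^2/4\pi$, and \eqref{slope} gives the bound. If the kernel is complex-valued, then $k$ can be taken real. In this case $\Pi$ is scalar, $E_1=E_2$, and \eqref{isoperimetric} improves by the factor $2^{1/3}$.

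\emph{Necessity for equality.} Equality in the theorem forces $\Gamma=\kappa^2/4\pi$ and equality in \eqref{isoperimetric}. Then $E_2$ is a null set and $E_1$ is a ball, so $r=1_D$. The symmetric difference of $D$ and $D-\theta$ has volume $2\pi\kappa^2|\theta|+O(|\theta|^3)$. Hence \eqref{structure} gives
\begin{equation}\label{split}
S(\theta)=\frac{\kappa^2|\theta|}{16\pi^2}+\frac{I(\theta)}{32\pi^3}+O(|\theta|^3),
\end{equation}
where
\[
I(\theta)=\int_{D\cap(D-\theta)}\tr\big(\Pi(p+\theta)-\Pi(p)\big)^2dp .
\]
The function $I$ is radial, and we must have $\liminf_{\theta\to0}I(\theta)/|\theta|=0$.

Put $q=p+\theta$. If $n_+(p)\ne n_+(q)$, then the integrand equals $1+\hat p\cdot\hat q$, which is at least $1$ when $|p|\ge|\theta|$. Thus
\[
\int_{D\cap(D-\theta)}|n_+(p+\theta)-n_+(p)|\,dp\le I(\theta)+O(|\theta|^3).
\]
Pairing with test functions supported in $D$, we see that $\nabla n_+=0$ in $D$. So $n_+=1_D$ or $n_+=0$, and the field is helical.

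\emph{Sufficiency.} For a helical field the integrand in $I(\theta)$ is $\frac12|\hat p-\hat q|^2\le2|\theta|^2/|p|^2$. Since $|p|^{-2}$ is integrable over $D$, formula \eqref{split} gives $S(\theta)=\kappa^2|\theta|/16\pi^2+O(|\theta|^2)$. Insert this in \eqref{variance} for $|\theta|\le1$, and use $S\le\rho$ for $|\theta|>1$. The bounds on the Bessel function give
\[
\Var N(L)=\frac{\kappa^2}{4\pi^2}\,L^2\log L+O(L^2).\qedhere
\]
\end{proof}

\subsection{The helical fields as limits of polynomial ensembles}

\theoHelical

\begin{proof}[Proof of Theorem \ref{theoHelical}]
Part (ii) is proved in Appendix \ref{appChiral}. For (i), let $\mu$ be the uniform probability measure on $\bS^3$. The Cauchy--Fueter formula \cite{Sudbery} states that for a regular polynomial $f$ and $|x|<1$,
\[
f(x)=\int_{\bS^3}\frac{(y-x)^{-1}y}{|y-x|^2}\,f(y)\,d\mu(y).
\]
The kernel in this formula is regular in $x$. It equals $(1-w)^{-2}(1-\ov w)^{-1}$, where $w=\ov yx$. Expand it in terms homogeneous in $x$ and keep the degrees less than $n$:
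\[
K_n(x,y)=\sum_{j,l\ge0,\ j+l<n}(j+1)\,w^j\,\ov w^{\,l}.
\]
This kernel is Hermitian on $\bS^3$. It is a regular polynomial of degree less than $n$ in $x$, and it reproduces all such polynomials. So it is the orthogonal projection in the statement.

Let $x=\exp(\xi/n)$, $y=\exp(\eta/n)$ and $\zeta=\xi-\eta$. Then $w=\exp(\zeta/n+O(n^{-2}))$ and $d\mu=(1+o(1))\,d\xi/2\pi^2n^3$, locally uniformly. The sum becomes a Riemann sum, and
\begin{align*}
\frac{K_n(x,y)}{2\pi^2n^3}&\to\frac1{2\pi^2}\iint_{s,t\ge0,\ s+t\le1}s\,e^{(s-t)\zeta}\,ds\,dt\\
&=\frac1{16\pi^2}\int_{-1}^1\big(1-u^2+2u(1-|u|)\big)e^{u\zeta}\,du
=\frac{f_0(|\zeta|)+f_1(|\zeta|)\,\zeta}{12\pi^2}.
\end{align*}
This is $k_+(\zeta)$ with $\kappa=1$. Hence all correlation functions converge locally uniformly. The $m$-th of them is bounded by $C^m$ uniformly in $n$, so the fields converge in law.
\end{proof}

\section{Open problems}\label{secProblems}

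\begin{enumerate}
\item Can quadratic repulsion be removed from Theorems \ref{theoRigidity} and \ref{theoClassification}? We use it only to construct tangent vectors. The arguments of Section \ref{secVariance} need only the form of the kernel.
\item Is there a stationary Pfaffian field in $\R^3$ with variance of surface order? Kernels with values in the complexified quaternions, as in \cite{KarginPf}, are not covered here.
\item What is the probability of a large hole in a helical field?
\item The sine field is a universal limit for polynomial ensembles on the circle. Is the helical field universal for regular polynomials on smooth hypersurfaces in $\bH$?
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lemmaTangent}}\label{appTangent}

We use the inequality of Ne\v cas \cite{Necas}. If $D\subset\R^3$ is a ball and $f\in L^2(D)$ has mean zero, then
\begin{equation}\label{necas}
\|f\|_{2}\le C\sup\Big\{\Big|\int_Df\operatorname{div}\Phi\Big|:\ \Phi\in C_c^\infty(D;\R^3),\ \|\nabla\Phi\|_{2}\le1\Big\}.
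\end{equation}
By scaling, $C$ does not depend on the ball. For quaternion-valued $f$ we apply this to each coordinate.

Suppose that the lemma is false. Then, for all $y$ near some point $x$, the vectors $b_y(\xi)$ lie on one quaternion line. Let $y$ vary in the three-dimensional affine space through $x$ spanned by the first three coordinate vectors $e_1,e_2,e_3$. For $y$ near $x$ put
\[
w_y=P_yv_x/F(y-x).
\]
This is a $C^1$ function of $y$, and $w_y$ is a nonzero multiple of $v_y$. Since $\scP{v_x}{w_y}=1$, its derivatives are orthogonal to $v_x$. From $(1-P_y)\partial_jP_y=(\partial_jP_y)P_y$ we get
\[
(1-P_y)\,\partial_jw_y=b_y(e_j)\,\scP{v_y}{v_x}/F(y-x).
\]
The operator $1-P_y$ is injective on the orthogonal complement of $v_x$. It follows that $\partial_1w_y\ne0$ and
\[
\partial_jw_y=(\partial_1w_y)\,\ov{\alpha_j(y)},\qquad j=2,3,
\]
with continuous quaternion functions $\alpha_j$. Put $c_j=\alpha_j(x)$. By Lemma \ref{lemmaBasic}(iii), the quaternions $1,c_2,c_3$ are linearly independent over $\R$. Hence $c_3c_2-c_2c_3\ne0$.

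Take $h\in\HH$ and let $\phi(y)=\scP{w_y}h$. Put $f=\partial_1\phi$ and
\[
\eta_j=\partial_j\phi-c_jf=(\alpha_j-c_j)f,\qquad j=2,3.
\]
In the sense of distributions,
\begin{gather*}
\partial_jf=c_j\,\partial_1f+\partial_1\eta_j\qquad(j=2,3),\\
(c_3c_2-c_2c_3)\,\partial_1f=\partial_3\eta_2-\partial_2\eta_3+c_2\,\partial_1\eta_3-c_3\,\partial_1\eta_2 .
\end{gather*}
So every first derivative of $f$ is a combination, with constant coefficients, of first derivatives of $\eta_2$ and $\eta_3$.

Let $D$ be a ball centered at $x$, and suppose that $f$ has mean zero on $D$. By \eqref{necas},
\[
\|f\|_{L^2(D)}\le C'\max_{j=2,3}\,\sup_D|\alpha_j-c_j|\cdot\|f\|_{L^2(D)},
\]
where $C'$ does not depend on $D$ or $h$. If $D$ is small enough, this forces $f=0$, and then $\phi$ is constant on $D$.

Consequently, if $h$ is orthogonal to the two vectors $v_x$ and $\int_D\partial_1w_y\,dy$, then $\phi=0$ on $D$. This means that all $v_y$, $y\in D$, lie in the span of these two vectors, which contradicts Lemma \ref{lemmaBasic}(ii). \qed

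\section{Proof of Theorem \ref{theoHelical}(ii)}\label{appChiral}

Since $k_-(x)=k_+(-x)$, the two fields are mirror images. We may take $\kappa=1$ and omit the powers of $\rho$. Write $x_{ij}=x_i-x_j$, $a_{ij}=f_0(|x_{ij}|)$ and $h_{ij}=f_1(|x_{ij}|)$. The entries of the matrix in \eqref{correlations} are $a_{ij}\pm h_{ij}x_{ij}$.

Expand the real part of a cycle of length at most four in \eqref{moore}. Only the terms with an odd number of factors $x_{ij}$ depend on the sign. A term with one such factor has zero real part. For three pure quaternions, $\Re(xyz)=-\det(x,y,z)$, which vanishes for the sides of a triangle. So the correlation functions of order at most three agree, and in order four only the $4$-cycles matter.

Let $\Delta=\det(x_{12},x_{23},x_{34})$. This is an alternating function of the four points. For $\{j,l,m\}=\{2,3,4\}$ put
\[
M_j=h_{1j}h_{lm},\qquad N_j=a_{1j}h_{lm}+h_{1j}a_{lm}.
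\]
The vectors $x_{12},x_{23},x_{34},x_{41}$ add up to zero. If we omit them one at a time, the determinants of the other three are $-\Delta,\Delta,-\Delta,\Delta$. So the part of the cycle $(1234)$ that depends on the sign is $\pm\Delta(N_2M_4-N_4M_2)$. The other $4$-cycles are obtained by permuting $2,3,4$ cyclically and by reversing the direction. Hence the difference of the two fourth correlation functions is a nonzero constant times
\[
\Delta\,\big[(N_2M_4-N_4M_2)+(N_3M_2-N_2M_3)+(N_4M_3-N_3M_4)\big].
\]
The bracket vanishes exactly when the three points $(M_j,N_j)$ are collinear.

Any three numbers close to $1$ are the edge lengths of a nondegenerate tetrahedron whose opposite edges are equal. For such a tetrahedron the points $(M_j,N_j)$ are the values of the curve
\[
s\mapsto\big(f_1(s)^2,\ 2f_0(s)f_1(s)\big)
\]
at these three numbers. If the fourth correlation functions agreed, an arc of this curve would lie on a line. By analyticity the whole curve would lie on it. The curve tends to the origin as $s\to\infty$, so the line would pass through the origin, and $f_0$ and $f_1$ would be proportional. But
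\[
f_0(s)=1-\frac{s^2}{10}+O(s^4),\qquad 4f_1(s)=1-\frac{s^2}{15}+O(s^4).
\]
This contradiction completes the proof. \qed

\end{document}
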